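\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ta}{\tilde{\mathbf a}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\PD}{P_{\rm D}}
\newcommand{\rM}{\rho^{\rm M}}
\newcommand{\rE}{\rho^{\rm E}}

\begin{document}

\title{The Asymptotically Achievable SNR Gains over MNOMP for CFAR Detection of a Sinusoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multisnapshot Newtonized orthogonal matching pursuit (MNOMP) tests for a sinusoid on the discrete Fourier transform (DFT) grid, and enhanced MNOMP (EMNOMP) tests over all frequencies. EMNOMP gains up to $3.92$ dB in signal-to-noise ratio (SNR) between grid points, but loses near them. In this paper, we determine which gain curves any constant false alarm rate (CFAR) detector can attain. We consider one sinusoid in white Gaussian noise of known variance, fixed false alarm and detection probabilities, $N\to\infty$ measurements and any number of snapshots. The SNR required at a given offset from the grid is taken in the worst DFT bin. Up to $o(1/\ln N)$ dB and an explicit affine scaling, the best curves of required SNR versus offset are exactly the redundancy functions of a scalar Gaussian channel. Hence every detector obeys a Kraft inequality. The worst-case SNR of EMNOMP can be improved only by an amount of order $1/\ln N$ dB, whose constant we find. We also obtain the exact trade-off between on-grid and off-grid performance. An explicit detector beats MNOMP at every frequency and keeps the $3.92$ dB gain, whereas for false alarm probabilities below $1/2$ no detector matches both MNOMP and EMNOMP.
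\end{abstract}

\section{Introduction}

Line spectrum estimation and detection asks how many sinusoids are present in noisy data and at which frequencies, a task common to array processing and radar. Newtonized orthogonal matching pursuit \cite{NOMP} and its multisnapshot version MNOMP \cite{MNOMP} add sinusoids one at a time. They stop when the periodogram of the residual is below a constant false alarm rate (CFAR) threshold on the discrete Fourier transform (DFT) grid. Jiang, Zhu, Qu and Eldar \cite{EMNOMP} replace this test by the generalized likelihood ratio test (GLRT) over continuous frequency. Their enhanced MNOMP (EMNOMP) gains up to $3.92$ dB in signal-to-noise ratio (SNR). They also find that the gain is negative around each grid point, and observe that this region shrinks very slowly with the number of measurements $N$. Their comparison of two detectors leaves open whether a third could do better, and whether the negative gain is a necessary price.

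For off-grid sinusoids, Cai, Eldar and Li \cite{CEL} give a detection boundary over all tests. It fixes the SNR to first order, and so does not resolve the negative gain. Allen, Papa and Schutz \cite{APS} derive optimal weak-signal statistics for an off-grid frequency. Finer results are known for independent channels, where the Bayes statistic has a stable limit \cite{Dobrushin,BB}. The closest is that of Burnaev and Golubev \cite{BG}, who use a $1$-stable limit to find a level-dependent energy gap between the maximum test and the Bayes test. The constant $\delta$ below is of this kind, but independent channels have no frequency offset and hence no gain curve. Averaged and maximized likelihood ratios are compared for scanning problems in \cite{Chan,CW}. For independent identically distributed samples, Clarke and Barron \cite{CB} relate composite testing to coding redundancy, and Huang and Moulin \cite{HM} obtain higher-order expansions.

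Motivated by the negative-gain region, we characterize the whole set of attainable gain curves. The results concern the detection step for one sinusoid in white Gaussian noise of known variance. The false alarm probability $\alpha$ and the detection probability $\PD>\alpha$ are fixed, $N\to\infty$, and all error terms are uniform in the number of snapshots $T$. First, we show that the best required SNRs, as functions of the offset $\Delta$ from the grid, are
\begin{align*}
\rho_0+\Big(1+\frac{T}{\rho_0}\Big)\big(R_\nu(\Delta)-\delta+o(1)\big).
\end{align*}
Here $\rho_0$ is the on-grid requirement of MNOMP, $\nu$ is any distribution of offsets, $R_\nu$ is its redundancy in a scalar Gaussian channel, and $\delta>0$ depends only on $\alpha$ (Theorem~\ref{thm:main}). Secondly, we deduce a Kraft inequality. For fixed $T$, the worst-case SNR of EMNOMP can be lowered by $\delta+o(1)$ in linear units and no more, where $\delta\le-\ln(1-\alpha)$ if $\alpha\le1/2$ (Theorem~\ref{thm:kraft}). Finally, we show that the negative-gain region can be removed, and find the exact cost of removing it (Theorem~\ref{thm:trade}).

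\section{Problem Setup and a Brief Review of MNOMP and EMNOMP}

Both algorithms are built on the binary hypothesis testing problem
\begin{align*}
\mathcal H_0:\ \mathbf y(t)=\mathbf w(t),\qquad
\mathcal H_1:\ \mathbf y(t)=\mathbf a(\omega_0)x(t)+\mathbf w(t),\qquad t=1,\ldots,T,
\end{align*}
where $\mathbf a(\omega)=[1,e^{{\rm j}\omega},\ldots,e^{{\rm j}(N-1)\omega}]^{\rm T}$, and $\omega_0$ and $x(t)$ are unknown. The $\mathbf w(t)$ are independent and, after scaling by the known variance, $\mathcal{CN}(\mathbf 0,\mathbf I_N)$.

We measure frequency in bins, $\omega=2\pi f/N$, and center the array manifold as in \cite{EMNOMP}:
\[
\ta(f)=N^{-1/2}e^{-{\rm j}\pi f(N-1)/N}\mathbf a(2\pi f/N).
\]
Under $\mathcal H_1$ the data matrix is $\mathbf Y=\ta(f_0)\bm\mu^{\rm T}+\mathbf W$, and $\rho=\|\bm\mu\|^2=N\sum_t|x(t)|^2$ is the integrated SNR. We have
\[
\ta^{\rm H}(f)\ta(f+u)=D(u)=\frac{\sin\pi u}{N\sin(\pi u/N)},\qquad
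\lambda=-D''(0)=\frac{\pi^2}{3}(1-N^{-2}).
\]
The $i$th derivative of $\ta$ has norm at most $\pi^i$, and
\begin{align}\label{eq:D}
D(u)^2\le e^{-\lambda u^2}\quad(|u|\le1),\qquad
|D(u)|\le\frac1{2|u|},\quad |D'(u)|\le\frac C{|u|}\quad(1\le|u|\le N/2).
\end{align}
The first bound follows from the product formula for the sine.

The periodogram $V(f)=\|\ta^{\rm H}(f)\mathbf Y\|^2$ has period $N$ and is half the statistic of \cite{EMNOMP}. Let $g_\rho$ and $G_\rho$ be the density and distribution function of $V(f_0)$. Then
\[
g_0(v)=\frac{v^{T-1}e^{-v}}{(T-1)!},\qquad
\ell_\rho(v)=\frac{g_\rho(v)}{g_0(v)}=e^{-\rho}F(\rho v),\qquad
F(z)=\sum_{i\ge0}\frac{(T-1)!\,z^i}{i!\,(T-1+i)!}.
\]

Fix $0<\alpha<\PD<1$. A \emph{detector} is any test $\psi(\mathbf Y)\in[0,1]$ with false alarm probability at most $\alpha$. Offsets $\Delta$ lie on the circle $\mathbb T=\mathbb R/\mathbb Z$, represented by $[-1/2,1/2]$. The \emph{required SNR} of $\psi$ is
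\[
\rho_\psi(\Delta)=\inf\big\{\rho\ge0:\ \E_{f_0,\bm\mu}\psi\ge\PD\ \text{ whenever } f_0\in\Delta+\mathbb Z,\ \|\bm\mu\|^2\ge\rho\big\}.
\]
Since $\E_{f_0,\bm\mu}\psi$ is continuous in $(f_0,\bm\mu)$, the infimum is attained when finite, and $\rho_\psi$ is lower semicontinuous.

MNOMP decides $\mathcal H_1$ if $\max_{k\in\mathbb Z}V(k)>v_0$, where $G_0(v_0)^N=1-\alpha$. EMNOMP compares $\max_fV(f)$ with its exact $(1-\alpha)$-quantile, which the Lambert $W$ threshold of \cite{EMNOMP} approximates. Their required SNRs are denoted by $\rM(\Delta)$ and $\rE$; the latter does not depend on $\Delta$. The SNR gain of $\psi$ is $10\log_{10}(\rM(\Delta)/\rho_\psi(\Delta))$. In \cite{EMNOMP}, the detection probability is evaluated from the periodogram at a single frequency. We use the actual probability of deciding $\mathcal H_1$, which is defined for every detector.

Put $\ba=-\ln(1-\alpha)$ and $m=(1-\PD)/(1-\alpha)\in(0,1)$. The $N$ grid values of $V$ are independent, so $\rho_0=\rM(0)$ is determined by
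\begin{align}\label{eq:rho0}
G_{\rho_0}(v_0)=m(1-\alpha)^{1/N}=m+O(1/N).
\end{align}
The two scales of the problem are
\[
\theta=\frac{\rho_0}{\rho_0+T},\qquad s^2=\frac1{2\lambda\theta\rho_0}.
\]
SNR differences will be measured in units of $1/\theta$, and $s$ is the frequency accuracy in bins at SNR $\rho_0$.

Throughout, $L=\ln N$ and $A=L^{1/50}$. The positive constants $c,C$ depend at most on $\alpha$ and $\PD$. Asymptotic statements refer to $N\to\infty$ and hold along every sequence of choices of $T$ and of the other free quantities; thus they are uniform in these choices. An event is \emph{negligible} if its probability is $O(L^{-p})$ for every fixed $p$.

\section{The Achievable SNR Curves}

Let $\nu$ be a probability measure on $\mathbb T$, identified with its $1$-periodic extension to $\mathbb R$, and let $U$ be the uniform one. Let $\phi_s$ be the $\mathcal N(0,s^2)$ density. Then $q_\nu=\phi_s*\nu$ is a probability density on $\mathbb T$. Define the \emph{redundancy}
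\begin{align}\label{eq:R}
R_\nu(\Delta)=\int_{\mathbb R}\phi_s(u)\ln\frac{\phi_s(u)}{q_\nu(\Delta+u)}\,du
=R_U-\int_{\mathbb R}\phi_s(u)\ln q_\nu(\Delta+u)\,du,
\end{align}
where $R_U=-\frac12\ln(2\pi es^2)$. It is the excess length, in nats, when a noisy observation of $\Delta$ is encoded with $q_\nu$ instead of its own density.

Let $S$ be the $1$-stable (shifted Landau) random variable with
\begin{align}\label{eq:S}
\E e^{-\zeta S}=\exp\{\zeta\ln\zeta-(1-\gamma)\zeta\},\qquad\zeta>0,
\end{align}
where $\gamma$ is Euler's constant. Its density is bounded, continuous and positive. With $z_\alpha$ its $(1-\alpha)$-quantile, define
\[
\delta=-\ln\ba-\E[S\mid S\le z_\alpha].
\]

\begin{proposition}\label{prop:delta}
We have $\delta>0$. If $\alpha\le1/2$, then $\delta\le\ba$. Moreover,
\begin{align}\label{eq:ident}
\E[\ln(z-S);S<z]=\E[S;S<z]\qquad\text{for all real }z.
\end{align}
\end{proposition}

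\begin{proof}
The variable $S$ is the sum of a Poisson process of intensity $y^{-2}dy$ on $(0,\infty)$, compensated on $(0,1]$. Rescaling gives $\ba(S+\ln\ba)=S_1+S_2$. Here, for a process of intensity $\ba y^{-2}dy$, $S_1$ is the compensated sum of the points in $(0,1]$ and $S_2$ is the sum of the others. They are independent, with $\E S_1=0$, $\E S_1^2=\ba$ and $\Pr(S_2=0)=1-\alpha$. By definition,
\[
\ba(1-\alpha)\delta=-\E[S_1+S_2;S\le z_\alpha].
\]
Among events $\mathcal E$ of probability $1-\alpha$, the essentially unique minimizer of $\E[S_1+S_2;\mathcal E]$ is $\{S\le z_\alpha\}$. The event $\{S_2=0\}$ gives zero, and it is not the minimizer because $S_1$ is unbounded above. Hence $\delta>0$.

These two events have equal probability, so
\begin{align*}
\ba(1-\alpha)\delta&=\E\big[(S_1+S_2-1)(1_{S_2=0}-1_{S\le z_\alpha})\big]\\
&\le(1-\alpha)\E(S_1-1)_++\E[(1-S_1-S_2)_+;S_2>0].
\end{align*}
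Apart from its atom, $S_2$ has a density bounded by $\alpha$ and supported in $[1,\infty)$. The last term is therefore at most $\frac\alpha2\E(S_1)_-^2$. For $k(u)=(1-1/u)1_{u>1}$, the Mecke formula gives
\[
\E(S_1-1)_+=\E[S_1k(S_1)]=\ba\,\E\int_0^1\frac{k(S_1+y)-k(S_1)}{y}\,dy\le\ba\,\E(S_1)_+^2.
\]
Indeed, at $S_1=u$ the integrand is zero if $u\le0$, at most $u1_{y>1-u}$ if $0<u\le1$, and at most $1$ if $u>1$. For $\alpha\le1/2$ we have $\alpha/2\le\ba(1-\alpha)$, and so $\delta\le\E S_1^2=\ba$.

Finally, both sides of \eqref{eq:ident} are continuous in $z$. By \eqref{eq:S} and its derivative, both have the two-sided Laplace transform $-\zeta^{-1}(\ln\zeta+\gamma)\E e^{-\zeta S}$.
\end{proof}

\subsection{The Weighted Detector}

The detector that attains the curve $R_\nu$ averages the likelihood ratio with weight $\nu$, as shown in Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{The weighted detector $\psi_\nu$}\label{alg}
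\begin{algorithmic}[1]
\State \textbf{Input:} $\mathbf Y,\alpha,\PD,\nu$
\State Compute $\rho_0$ from \eqref{eq:rho0}, and set $\nu'\gets(1-1/L)\nu+U/L$.
\State $\Lambda\gets N^{-1}\int_{[0,N)}\ell_{\rho_0}(V(f))\,\nu'(df)$
\State Decide $\mathcal H_1$ if $\Lambda$ exceeds its $(1-\alpha)$-quantile under $\mathcal H_0$.
\end{algorithmic}
\end{algorithm}

The detectors MNOMP, EMNOMP and $\psi_\nu$ are invariant under whole-bin frequency shifts and unitary transformations of the snapshots. Their miss probabilities thus depend only on $(\Delta,\rho)$. Their acceptance regions are convex and symmetric, so the miss probabilities are nonincreasing in $\rho$ by Anderson's inequality \cite{Anderson}.

\subsection{Distribution of the Detection Statistics}

Four lemmas are needed. The first concerns a single frequency.

\begin{lemma}\label{lem:one}
Let $\varsigma^2=2\rho_0+T$ and $\epsilon=g_{\rho_0}(v_0)/\theta$. Then
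\begin{align}\label{eq:scales}
\theta\rho_0\asymp L,\qquad \theta\varsigma\asymp 1/s\asymp1/\epsilon\asymp\sqrt L,\qquad v_0=\rho_0+T+O(\varsigma).
\end{align}
Let $\rho=\rho_0+r/\theta$ with $|r|\le A$. Then $0\le\partial_v\ln\ell_\rho(v)\le CL\theta$ for all $v\ge0$. For $v=v_0+O(A\varsigma)$,
\begin{align}\label{eq:slope}
\partial_v\ln\ell_\rho(v)=\theta\big(1+O(A/\sqrt L)\big),\qquad
\partial_\rho\ln\ell_\rho(v)=O(\theta A/\sqrt L).
\end{align}
For $v=v_0+x/\theta$ with $|x|\le3A^2$,
\begin{align}
G_\rho(v)&=m+\epsilon\,(x-r+o(1)),\label{eq:lin}\\
N(1-G_0(v))&\sim Ng_0(v)/\theta\sim\ba e^{-x}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
For $x\ge0$ let $I(x)=x-T\ln(1+x/T)\asymp x^2/(T+x)$. Then
\[
e^{-C(1+I(x))}\le1-G_0(T+x)\le e^{-I(x)}.
\]
The upper bound is Chernoff's. The lower bound follows from Stirling's formula on integrating $g_0$ over $[T+x,T+x+\sqrt T]$. Since $N(1-G_0(v_0))\to\ba$, we obtain $v_0-T\asymp L+\sqrt{TL}$. The law $G_{\rho_0}$ has mean $\rho_0+T$ and variance $\varsigma^2$, so \eqref{eq:rho0} and Chebyshev's inequality give $v_0=\rho_0+T+O(\varsigma)$. Hence $\rho_0\asymp L+\sqrt{TL}$. This proves \eqref{eq:scales}, except for the order of $\epsilon$.

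The product formula for the modified Bessel function gives $F(z)=\prod_i(1+z/z_i)$ with $z_i>0$. Thus $h=F'/F=\sum_i(z+z_i)^{-1}$ satisfies $0<h\le1/T$ and $-h\le zh'\le0$. In particular,
\[
0\le\partial_v\ln\ell_\rho(v)=\rho h(\rho v)\le\rho/T\le CL\theta.
\]
The equation $zF''+TF'=F$ gives $zh^2+T'h=1$ for some $T'\in[T-1,T]$, that is, $2/h=T'+\sqrt{T'^2+4z}$. Since $T^2+4\rho v=(T+2\rho)^2+4\rho(v-\rho-T)$,
\[
|1/h(\rho v)-\rho-T|\le1+|v-\rho-T|.
\]
For $v=v_0+O(A\varsigma)$, both $v$ and $1/h(\rho v)$ therefore equal $(\rho_0+T)(1+O(A/\varsigma))$. As $\partial_\rho\ln\ell_\rho(v)=vh(\rho v)-1$, this proves \eqref{eq:slope}.

The density $g_{\rho_0}=g_0\ell_{\rho_0}$ is log-concave because $h$ decreases. Its $i$th cumulant is $(i-1)!(T+i\rho_0)$, so after standardization it converges weakly to the normal law. For log-concave densities, this implies uniform convergence of the densities \cite[Prop.~2]{CS}. Hence $g_{\rho_0}(v_0)\asymp1/\varsigma$, which gives the order of $\epsilon$. Concavity also gives $\partial_v\ln g_{\rho_0}(v)=O(1/\varsigma)$ for $|v-v_0|\le\varsigma$. Together with \eqref{eq:slope}, this shows that $g_\rho(v)=\theta\epsilon(1+O(A^2/\sqrt L))$ in the range of \eqref{eq:lin}. Termwise differentiation gives $\partial_\rho G_\rho(v)=-vh(\rho v)g_\rho(v)$. Integrating the two partial derivatives of $G$ from \eqref{eq:rho0} proves \eqref{eq:lin}, with error $O(\epsilon A^4/\sqrt L)$.

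Lastly, $-\partial_v\ln g_0(v)=1-(T-1)/v$ is nondecreasing and equals $\theta(1+O(L^{-1/2}))$ for $|v-v_0|\le\varsigma$. Since $\theta\varsigma\to\infty$ and $N(1-G_0(v_0))\to\ba$, \eqref{eq:tail} follows.
\end{proof}

For fixed $T$, the lemma gives $\rho_0\sim L$, $\theta\to1$ and $s^2\sim3/(2\pi^2L)$. By \eqref{eq:lin}, our task is to compute miss probabilities with error $o(\epsilon)$.

Call a pair $(\nu,r)$ \emph{regular} if $\nu\ge U/L$ and $r:\mathbb T\to[-A,A]$ is measurable. For large $N$, every $\nu$ satisfies $q_\nu\le2\phi_s(0)$, and a regular one also satisfies $q_\nu\ge1/L$. Hence
\begin{align}\label{eq:Rbounds}
R_\nu\ge-2\ \text{ always},\qquad R_\nu\le R_U+\ln L=O(\ln L)\ \text{ if }\nu\ge U/L.
\end{align}
For a regular pair, put $\rho(f)=\rho_0+r(f)/\theta$. For a set $J$ of frequencies, define
\[
X_J=\frac1{N\epsilon}\int_J\ell_{\rho(f)}(V(f))\,\nu(df),\qquad
M_J=\theta\Big(\sup_JV-v_0\Big).
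\]
We omit the subscript when $J=[0,N)$.

Let $d=\lceil L^{12}\rceil$ and $n=\lceil L^{15}\rceil$. Cut $B=\lfloor N/(n+2d)\rfloor$ consecutive blocks of $n+2d$ bins out of $[0,N)$. The \emph{core} $J_i$ is the middle half-open interval of length $n$ in block $i$. Note that $(B-1)n/N=1-O(L^{-3})$.

We use the following bound twice. Let $Q(u)$ be a smooth family of polynomials of degree at most two in the noise, and let $Q(u)$ and $Q'(u)$ have root mean square at most $\kappa$. Then, on a unit interval,
\begin{align}\label{eq:sup}
\big(\E\sup|Q|^p\big)^{1/p}\le2p\kappa,\qquad p\ge2.
\end{align}
This follows from $\sup|Q|\le\int(|Q|+|Q'|)$ and the hypercontractive inequality $\|Q\|_p\le(p-1)\|Q\|_2$ \cite[Ch.~5]{Janson}.

The next lemma shows where the redundancy comes from.

\begin{lemma}\label{lem:local}
Let $(\nu,r)$ be regular and $J$ a core. Let the sinusoid have frequency $f_0\in J$, at least one bin from the ends of $J$, and SNR $\rho_0+r_0/\theta$ with $|r_0|\le A$. Put $\xi=\theta(V(f_0)-v_0)$. There is a standard normal $\eta$, independent of $\xi$, such that outside a negligible event
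\begin{align}\label{eq:rep}
\ln(\ba X_J)=\big(1+O(A/\sqrt L)\big)\xi+H(\eta)+o(1),\qquad
M_J=\xi+\eta^2/2+o(1),
\end{align}
where $H(\eta)=\ln[q_\nu(f_0+s\eta)/\phi_s(s\eta)]$. Consequently, for $|x|\le A$,
\begin{align}
\Pr(\ln(\ba X_J)\le x)&=m+\epsilon\,\big(x+R_\nu(f_0)-r_0+o(1)\big),\label{eq:locX}\\
\Pr(M_J\le x)&=m+\epsilon\,\big(x-\tfrac12-r_0+o(1)\big).\label{eq:locM}
\end{align}
\end{lemma}

\begin{proof}
Write $V(f_0+u)=T+\rho D(u)^2+\tilde V(u)$, where $\rho$ is the true SNR. For any $\rho\le3\rho_0$, $\tilde V$ and its first three derivatives are centered quadratic polynomials in the noise with variance $O(\varsigma^2)$. By \eqref{eq:sup} with large fixed $p$ and a union bound, outside a negligible event
\begin{align}\label{eq:fluct}
|\tilde V(u)|+|\tilde V''(u)|\le A\varsigma\qquad(|u|\le n).
\end{align}
Since $D'(0)=0$, the vector $\ta'(f_0)^{\rm H}\mathbf Y$ is $\mathcal{CN}(\mathbf 0,\lambda\mathbf I_T)$ and is independent of $\ta^{\rm H}(f_0)\mathbf Y$. Therefore $V'(f_0)=\sqrt{2\lambda V(f_0)}\,\eta$, with $\eta$ standard normal and independent of $V(f_0)$. We also discard the negligible event $|\eta|>A$.

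Let $\Theta(u)=\theta(V(f_0+u)-V(f_0))$. We have $(D^2)''(u)=-2\lambda+O(u^2)$ and $2\lambda\theta^2(\rho_0+T)=s^{-2}$. Hence \eqref{eq:scales} and \eqref{eq:fluct} give
\[
\Theta'(0)=\frac\eta s\big(1+O(A/\sqrt L)\big),\qquad
\Theta''(u)=-\frac1{s^2}\big(1+O(u^2+A/\sqrt L)\big).
\]
By Taylor's formula,
\begin{align}\label{eq:near}
\Theta(u)=\frac{\eta u}s-\frac{u^2}{2s^2}+O(A^5/\sqrt L)\qquad(|u|\le A^2s).
\end{align}
For $A^2s\le|u|\le c_0$, with $c_0$ a small constant, the same formulas give $\Theta(u)\le2A|u|/s-u^2/(4s^2)\le-A^4/8$. For $c_0\le|u|\le n$, \eqref{eq:D} and \eqref{eq:fluct} give $\Theta(u)\le-cL\le-A^4/8$. This proves the formula for $M_J$.

Now consider the ratio $\ell_{\rho(f)}(V(f))/\ell_{\rho_0}(V(f_0))$ at $f=f_0+u$. By \eqref{eq:slope}, its logarithm also has the expansion \eqref{eq:near} for $|u|\le A^2s$. Elsewhere in $J$ the ratio is at most $e^{-A^4/9}$, by \eqref{eq:slope} and the monotonicity of $\ell_\rho$. Furthermore,
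\[
\int_{\mathbb R}e^{\eta u/s-u^2/(2s^2)}\,\nu(f_0+du)=e^{H(\eta)},\qquad |H(\eta)-\eta^2/2|\le C\ln L.
\]
The range $|u|>A^2s$ contributes $O(ne^{-A^4/9})=o(e^{H})$ both to this integral and to the integral of the ratio. Thus
\[
X_J=\frac{\ell_{\rho_0}(V(f_0))}{N\epsilon}\,e^{H(\eta)+o(1)}.
\]
By \eqref{eq:tail}, $\ell_{\rho_0}(v_0)\sim N\epsilon/\ba$. Applying \eqref{eq:slope} between $v_0$ and $V(f_0)$ proves \eqref{eq:rep}.

For $|\eta|\le A$ we have $|x-H(\eta)|\le2A^2$. Up to a negligible event, $\{\ln(\ba X_J)\le x\}$ therefore lies between the events $\{\xi\le x-H(\eta)\pm o(1)\}$. Condition on $\eta$, apply \eqref{eq:lin}, and use $\E H(\eta)=-R_\nu(f_0)$. This gives \eqref{eq:locX}. The same argument with $\eta^2/2$ in place of $H$ gives \eqref{eq:locM}.
\end{proof}

The sidelobes of $D$ make distant frequencies dependent. The following coupling removes this dependence.

\begin{lemma}\label{lem:couple}
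The noise $\mathbf W$ can be coupled with mutually independent copies $\mathbf W_1,\ldots,\mathbf W_B$ as follows. Let $\mathbf Y_0=\ta(f_0)\bm\mu^{\rm T}$, with $\|\bm\mu\|^2\le3\rho_0$ and $f_0$ within one bin of the center of $J_1$. Outside a negligible event, the periodograms of each of these pairs differ by at most $L^{-4}/\theta$:
\begin{enumerate}
\item $\mathbf W$ and $\mathbf W_i$ on $J_i$, for every $i$;
\item $\mathbf Y_0+\mathbf W$ and $\mathbf Y_0+\mathbf W_1$ on $J_1$;
\item $\mathbf Y_0+\mathbf W$ and $\mathbf W$ on $[0,N)\setminus J_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm\Pi_i$ project onto the span of the $\ta(k)$ with $k$ an integer in block $i$. Put $\mathbf W_i=\bm\Pi_i\mathbf W+(\mathbf I-\bm\Pi_i)\mathbf W_i^*$, where the $\mathbf W_i^*$ are fresh copies of $\mathbf W$. The projections are mutually orthogonal, so the $\mathbf W_i$ are independent.

For $f\in J_i$, \eqref{eq:D} shows that $(\mathbf I-\bm\Pi_i)\ta(f)$ and $(\mathbf I-\bm\Pi_i)\ta'(f)$ have squared norm $O(1/d)$. In the first two cases, the difference of periodograms and its derivative are therefore centered sums over snapshots with variance $O(\varsigma^2/d)$. In the third case, the difference is
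\[
\rho D(f-f_0)^2+2D(f-f_0)\Re\{\ta^{\rm H}(f)\mathbf W\bar{\bm\mu}\}.
\]
It and its derivative have root mean square $O(\rho_0/n^2+\sqrt{\rho_0}/n)$.

After multiplication by $\theta$, all three cases satisfy \eqref{eq:sup} with $\kappa=CL^{-11/2}$. Take $p=L$. By Markov's inequality, the claimed bound fails on a given unit interval with probability at most $(CL^{-1/2})^L\le N^{-2}$. There are $O(N)$ such intervals.
\end{proof}

Compute $X_{J_i}$ and $M_{J_i}$ from $\mathbf W_i$, and put
\[
X^\circ=\sum_{i=2}^BX_{J_i},\qquad M^\circ=\max_{2\le i\le B}M_{J_i}.
\]
Let $X_*$ and $M_*$ be $X_{J_1}$ and $M_{J_1}$ computed from $\mathbf Y_0+\mathbf W_1$. They are independent of $(X^\circ,M^\circ)$. The set $\mathcal G=[0,N)\setminus\bigcup_{i\ge2}J_i$ consists of $O(NL^{-3})$ whole bins.

By Lemma~\ref{lem:one}, changing $V$ by $O(L^{-4}/\theta)$ multiplies $X_J$ by $1+O(L^{-3})$. Under $\mathcal H_0$ we have $\E X^\circ\le1/\epsilon$ and $\E X_{\mathcal G}=O(L^{-3}/\epsilon)$. Markov's inequality then gives
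\begin{align}\label{eq:approx}
\Pr(|X-X^\circ|>1/L;\mathcal H_0)=O(L^{-3/2})=o(\epsilon).
\end{align}

The null laws follow from Lemma~\ref{lem:local} by a change of measure, a device used for scan statistics in \cite{SY}.

\begin{lemma}\label{lem:null}
Let $(\nu,r)$ be regular, and put
\[
c_N=\frac m\epsilon+\ln\ba+\int_{\mathbb T}(R_\nu-r)\,d\nu,\qquad b=R_U+\tfrac12=-\ln(s\sqrt{2\pi}).
\]
The following statements hold under $\mathcal H_0$.
\begin{enumerate}
\item[(a)] $X^\circ-c_N$ and $X-c_N$ converge in law to $S$, and $\E e^{c_N-X^\circ}$ is bounded.
\item[(b)] $\Pr(M\le b+x)\to\exp(-\ba e^{-x})$ for fixed $x$, and $\Pr(M_{\mathcal G}>b-1)=o(\epsilon)$.
\item[(c)] On each bounded interval, the distribution functions of $X-c_N$ and $M-b$ are Lipschitz, uniformly for large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let ${\Pr}_f$ be the law of the data for a sinusoid at $f$ with $\bm\mu$ uniform on the sphere $\|\bm\mu\|^2=\rho(f)$. Its likelihood ratio is $\ell_{\rho(f)}(V(f))$. Hence, for a core $J$ and any event $\mathcal E$,
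\begin{align}\label{eq:change}
\E_0[X_J;\mathcal E]=\frac1{N\epsilon}\int_J{\Pr}_f(\mathcal E)\,\nu(df).
\end{align}
Let $\Xi(y)=(B-1)\E_0[X_J;X_J\le y]$, so that $0\le\Xi\le1/\epsilon$. The two end bins of $J$ contribute $O(1/(n\epsilon))$ to $\Xi$. Applying \eqref{eq:locX} in the other bins gives
\begin{align}\label{eq:Xi}
\Xi(y)=c_N+\ln y+o(1)\qquad(|\ln y|\le A/2).
\end{align}
Let $\chi$ be a standard exponential variable divided by an independent uniform variable on $(0,1)$. Then $\Pr(\chi>y)=(1-e^{-y})/y$, $\E\ln\chi=1-\gamma$, and $\ln\chi$ has exponential tails. For fixed $\zeta>0$,
\[
(B-1)\E_0(1-e^{-\zeta X_J})=\int\frac{1-e^{-\zeta y}}y\,d\Xi(y)=\zeta\,\E\,\Xi(\chi/\zeta)
=\zeta(c_N-\ln\zeta+1-\gamma)+o(1).
\]
This quantity is $O(\sqrt L)$, and $L/B\to0$. By independence, $\E e^{-\zeta(X^\circ-c_N)}$ converges to \eqref{eq:S}. Convergence of moment generating functions on an open interval, to that of a probability law, implies weak convergence \cite{MRS}. Finally, \eqref{eq:approx} transfers the limit to $X$.

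(b) Given $V(f)=v$, the derivative $V'(f)$ is $\mathcal N(0,2\lambda v)$. By Rice's formula \cite{Davies}, the mean number of upcrossings of $v$ per bin is $g_0(v)\sqrt{\lambda v/\pi}$. Multiplied by $N$, this is the bound of \cite[Thm.~1]{EMNOMP}. At $v=v_0+(b+x)/\theta$ we have $\theta\sqrt{2\lambda v}\sim1/s$, and $1-G_0(v)=o(1/N)$ by \eqref{eq:tail}. Using \eqref{eq:tail} again, every interval $J$ of length $|J|\ge1$ satisfies
\begin{align}\label{eq:rice}
\Pr(M_J>b+x)\le(1+o(1))\,\ba e^{-x}|J|/N.
\end{align}
In particular, $\Pr(M_{\mathcal G}>b+x)=O(L^{-3})$ for each fixed $x$.

For a matching lower bound on a core, take $\nu=U$ and $r=0$, so that $H(\eta)=\eta^2/2-b$. Fix $x<x'<x''$ and let $\mathcal E=\{x'<\ln(\ba X_J)\le x''\}$. By \eqref{eq:Xi},
\[
(B-1)\Pr(\mathcal E)=\int_{(e^{x'}/\ba,\,e^{x''}/\ba]}\frac{d\Xi(y)}y\to\ba(e^{-x'}-e^{-x''}).
\]
By \eqref{eq:rep}, the event $\mathcal E'=\mathcal E\cap\{M_J\le b+x\}$ is negligible under ${\Pr}_f$ for $f$ outside the end bins. Since $X_J\ge e^{x'}/\ba$ on $\mathcal E'$, \eqref{eq:change} gives $(B-1)\Pr(\mathcal E')\to0$. Let $x'\downarrow x$ and $x''\to\infty$. With \eqref{eq:rice}, this shows that $(B-1)\Pr(M_J>b+x)\to\ba e^{-x}$. The limit law follows for $M^\circ$ by independence, and for $M$ by Lemma~\ref{lem:couple}.

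(c) Both $X$ and $M$ are convex functions of the Gaussian noise, so their distribution functions are log-concave by Pr\'ekopa's theorem \cite{Prekopa}. After centering, the logarithms converge pointwise to finite limits. Concave functions with this property are uniformly Lipschitz on bounded intervals.
\end{proof}

\subsection{The Lower Bound and its Attainment}

\begin{theorem}\label{thm:main}
Fix $0<\alpha<\PD<1$. There is a sequence $e_N\to0$, depending only on $\alpha$ and $\PD$, such that the following holds for all large $N$ and all $T\ge1$.
\begin{enumerate}
\item[(a)] For every detector $\psi$ there is a probability measure $\nu$ on $\mathbb T$ with
\[
\theta\big(\rho_\psi(\Delta)-\rho_0\big)\ge R_\nu(\Delta)-\delta-e_N\qquad\text{for all }\Delta.
\]
\item[(b)] For every probability measure $\nu$ on $\mathbb T$, the detector $\psi_\nu$ satisfies
\[
\theta\big(\rho_{\psi_\nu}(\Delta)-\rho_0\big)\le R_\nu(\Delta)-\delta+e_N\qquad\text{for all }\Delta.
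\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(\nu,r)$ be regular. Draw the bin uniformly, the offset from $\nu$, and $\bm\mu$ uniformly on the sphere $\|\bm\mu\|^2=\rho(f_0)$. The likelihood ratio of this mixture is $\epsilon X$, so the average miss probability of $\psi$ is $\epsilon\,\E_0[(1-\psi)X]$. Put $t=c_N+z_\alpha$, and note that $0<t=O(1/\epsilon)$. Since $(1-\psi)(X-t)\ge-(t-X)_+$,
\[
\E_0[(1-\psi)X]\ge(1-\alpha)t-\E_0(t-X)_+.
\]
By \eqref{eq:approx}, replacing $X$ by $X^\circ$ changes the last term by $o(1)$. By Lemma~\ref{lem:null}(a), the term then converges to $\E(z_\alpha-S)_+$. The average miss probability is therefore at least
\begin{align}\label{eq:bayes}
1-\PD+(1-\alpha)\epsilon\Big(\int(R_\nu-r)\,d\nu-\delta-o(1)\Big).
\end{align}

We turn this into a pointwise bound by the variational argument behind the redundancy-capacity theorem \cite{MF}. Let $r_\psi=\theta(\rho_\psi-\rho_0)$, and let $\mathcal F$ be the compact set $\{r_\psi\le A\}$. If $\mathcal F$ is empty, take $\nu=U$. Otherwise put $r=\max(r_\psi,-A)$ on $\mathcal F$ and $r=0$ elsewhere.

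Let $\nu=(1-1/L)\nu_1+U/L$, where $\nu_1$ is any probability measure on $\mathcal F$. The average miss probability is at most $1-\PD+1/L$. Since $1/L=o(\epsilon)$, \eqref{eq:bayes} gives
\begin{align}\label{eq:functional}
\int(R_\nu-r)\,d\nu=R_U-\int_{\mathbb T}q_\nu\ln q_\nu-\int r\,d\nu\le\delta+o(1).
\end{align}
This functional of $\nu_1$ is weakly upper semicontinuous, so we may choose $\nu_1$ to maximize it. Its derivative in the direction of the point mass at any $\Delta\in\mathcal F$ is then nonpositive, which says that
\[
R_\nu(\Delta)-r(\Delta)\le\int(R_\nu-r)\,d\nu_1.
\]
By \eqref{eq:Rbounds}, the right side differs from the functional in \eqref{eq:functional} by $O(A/L)$. Hence $r\ge R_\nu-\delta-o(1)$ on $\mathcal F$. In particular $r>-A$, so $r=r_\psi$ there. Outside $\mathcal F$ we have $r_\psi>A\ge R_\nu$ by \eqref{eq:Rbounds}.

(b) Use the regular pair $(\nu',0)$, so that $\Lambda=\epsilon X$. By Lemma~\ref{lem:null}(a), the threshold for $X$ is $t=c_N+z_\alpha+o(1)=O(1/\epsilon)$. Let the sinusoid have offset $\Delta$ and SNR $\rho_0+r_0/\theta$, with $|r_0|\le A$. By invariance, we may place it as in Lemma~\ref{lem:couple}.

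Outside a negligible event, the statistic $X$ of the data is at least $(1-CL^{-3})(X^\circ+X_*)$. A miss then implies
\[
X_*\le Z,\qquad\text{where } Z=t+1/L-X^\circ.
\]
The variable $Z$ is independent of $X_*$, is at most $C/\epsilon$, and converges in law to $z_\alpha-S$. By \eqref{eq:approx} and Lemma~\ref{lem:null}(c),
\[
\Pr(Z\ge0)\le\Pr(X\le t+2/L;\mathcal H_0)+o(\epsilon)=1-\alpha+o(\epsilon).
\]
Fix $y_0>0$. On $\{Z\ge0\}$, apply \eqref{eq:locX} with $x=\ln(\ba\max(Z,y_0))$. The miss probability is at most
\[
(1-\alpha)\big[m+\epsilon(\ln\ba+R_{\nu'}(\Delta)-r_0)\big]+\epsilon\,\E[\ln\max(Z,y_0);Z\ge0]+o(\epsilon).
\]
Since $\E e^Z$ is bounded, the expectation converges to the same expression with $z_\alpha-S$ in place of $Z$. As $y_0\downarrow0$, that limit tends to $\E[S;S<z_\alpha]$ by \eqref{eq:ident}. The miss probability is thus at most
\[
1-\PD+(1-\alpha)\epsilon\big(R_{\nu'}(\Delta)-\delta-r_0+o(1)\big).
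\]
It is at most $1-\PD$ for some $r_0=R_{\nu'}(\Delta)-\delta+o(1)$, which lies in $[-A,A]$ by \eqref{eq:Rbounds}. By monotonicity, it remains so at all higher SNRs. Finally, $R_{\nu'}\le R_\nu-\ln(1-1/L)$.
\end{proof}

Since $\theta\rho_0\asymp L$, the gap between (a) and (b) is $o(1/\ln N)$ dB.

\section{Comparison with MNOMP and EMNOMP}

We first evaluate the two existing detectors to the accuracy of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:two}
As $N\to\infty$, uniformly in $T$ and $|\Delta|\le1/2$,
\begin{align}
\theta(\rE-\rho_0)&=R_U+o(1),\label{eq:E}\\
\theta(\rM(\Delta)-\rho_0)&\ge\min\{\Delta^2/(2s^2),A\}-o(1).\label{eq:M}
\end{align}
Moreover, $\rM(\Delta)\le\rho_0/D(\Delta)^2\le\pi^2\rho_0/4$ and $\rM(1/2)/\rho_0\to\pi^2/4$.
\end{proposition}

\begin{proof}
Place the sinusoid as in Lemma~\ref{lem:couple}. By Lemma~\ref{lem:null}(b), the threshold of EMNOMP for $M$ is $t=b+o(1)$. By the same statement and Lemma~\ref{lem:couple}, its miss probability lies, up to $o(\epsilon)$, between the two values
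\[
\Pr(M^\circ\le t\pm2L^{-4})\,\Pr(M_*\le t\pm2L^{-4}).
\]
The first factor is $1-\alpha+o(\epsilon)$, by Lemma~\ref{lem:couple} and Lemma~\ref{lem:null}(b), (c). At SNR $\rho_0+r_0/\theta$ with $|r_0|\le A$, the second is $m+\epsilon(R_U-r_0+o(1))$ by \eqref{eq:locM}. This proves \eqref{eq:E}.

For MNOMP, the grid values $V(k)$ are independent with SNRs $\rho D(k-f_0)^2$. Ignoring the signal in all but the nearest bin gives $\rM(\Delta)\le\rho_0/D(\Delta)^2$.

For the lower bounds, let $\rho\le3\rho_0$. By Lemma~\ref{lem:couple} and \eqref{eq:tail}, all bins outside $J_1$ stay below $v_0$ with probability at least
\[
G_0(v_0-L^{-4}/\theta)^N-o(\epsilon)=1-\alpha-o(\epsilon).
\]
Fix $\kappa\in(0,1/2)$. By \eqref{eq:scales} and \eqref{eq:fluct}, all bins in $J_1$ whose SNR is at most $(1-\kappa)\rho_0$ stay below $v_0$ outside a negligible event.

If $\Delta=1/2$ and $\rho=(1-\kappa)\rho_0/D(1/2)^2$, this covers every bin of $J_1$. The miss probability is then at least $1-\alpha-o(1)>1-\PD$, which proves the limit $\pi^2/4$.

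If $\rho\le\rho_0+A/\theta$, then by \eqref{eq:D} it covers every bin but the nearest. The miss probability is then at least $(1-\alpha)G_{\rho D(\Delta)^2}(v_0)-o(\epsilon)$. By \eqref{eq:lin} and monotonicity, $\rM(\Delta)\le\rho_0+A/\theta$ therefore forces $\theta(\rM(\Delta)D(\Delta)^2-\rho_0)\ge-o(1)$. Since $D(\Delta)^{-2}\ge1+\lambda\Delta^2$ by \eqref{eq:D}, this gives \eqref{eq:M}.
\end{proof}

Thus EMNOMP lies $\delta$ above the optimal curve for $\nu=U$. For fixed $T$, $R_U=\frac12\ln(\pi L/(3e))+o(1)$. The on-grid loss of EMNOMP is then of order $\ln\ln N/\ln N$ dB. Its negative-gain region occupies the fraction
\[
(2+o(1))\,s\sqrt{2R_U}\sim\frac1\pi\sqrt{\frac{6\ln\ln N}{\ln N}}
\]
of each bin. These rates are consistent with the slow convergence reported in \cite{EMNOMP}.

\subsection{How Far EMNOMP Can Be Improved}

\begin{theorem}\label{thm:kraft}
Fix $0<\alpha<\PD<1$. As $N\to\infty$, uniformly in $T$, every detector satisfies
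\begin{align}\label{eq:kraft}
\int_{-1/2}^{1/2}\exp\big\{\theta(\rE-\rho_\psi(\Delta))\big\}\,d\Delta\le e^\delta+o(1),
\end{align}
and its gain over MNOMP is at most $10\log_{10}(\pi^2/4)+o(1)$ dB at every offset. Moreover,
\begin{align}\label{eq:minimax}
\inf_\psi\sup_\Delta\rho_\psi(\Delta)=\rE-\frac{\delta+o(1)}\theta,
\end{align}
and $\psi_U$ attains the right side.
\end{theorem}

\begin{proof}
Take $\nu$ from Theorem~\ref{thm:main}(a). By \eqref{eq:E}, \eqref{eq:R} and Jensen's inequality,
\[
\theta(\rE-\rho_\psi(\Delta))\le\delta+R_U-R_\nu(\Delta)+o(1)\le\delta+\ln(\phi_s*q_\nu)(\Delta)+o(1).
\]
Since $\phi_s*q_\nu$ is a probability density on $\mathbb T$, \eqref{eq:kraft} follows. It implies the lower bound in \eqref{eq:minimax}, and Theorem~\ref{thm:main}(b) with $\nu=U$ gives the upper bound. Finally, $R_\nu\ge-2$ gives $\rho_\psi\ge\rho_0(1-O(1/L))$, while $\rM\le\pi^2\rho_0/4$.
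\end{proof}

Inequality \eqref{eq:kraft} is a Kraft inequality in which the required SNR plays the role of the code length. For $\alpha\le1/2$, its right side is at most $1/(1-\alpha)+o(1)$. For fixed $x>0$, a detector can save $x/\theta$ relative to EMNOMP on at most a fraction $e^{\delta-x}+o(1)$ of the offsets. For fixed $T$, the largest worst-case improvement over EMNOMP is $(10/\ln10)(\delta+o(1))/\ln N$ dB.

\subsection{The Cost of Removing the Negative-Gain Region}

\begin{theorem}\label{thm:trade}
Fix $0<\alpha<\PD<1$, real numbers $l_{\rm M},l_{\rm E}$, and any sequence $T=T_N$. There is a sequence of detectors with
\begin{align}\label{eq:spec}
\theta(\rho_\psi(0)-\rM(0))\le l_{\rm M}+o(1),\qquad
\sup_\Delta\theta(\rho_\psi(\Delta)-\rE)\le l_{\rm E}+o(1)
\end{align}
if and only if
\begin{align}\label{eq:trade}
e^{-l_{\rm M}}+e^{-l_{\rm E}}\le e^\delta.
\end{align}
In that case, let $\nu$ put mass $p=e^{-l_{\rm M}-\delta}$ at offset $0$ and spread the rest uniformly. Then $\psi_\nu$ satisfies \eqref{eq:spec}, and also $\sup_\Delta\theta(\rho_{\psi_\nu}(\Delta)-\rM(\Delta))\le l_{\rm M}+o(1)$.
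\end{theorem}

\begin{proof}
Suppose that \eqref{eq:trade} holds. Then $q_\nu\ge p\phi_s$ and $q_\nu\ge1-p\ge e^{-l_{\rm E}-\delta}$. Hence
\[
R_\nu(\Delta)-\delta\le\min\{\Delta^2/(2s^2)+l_{\rm M},\ R_U+l_{\rm E}\}.
\]
For large $N$ we have $R_U+l_{\rm E}\le A+l_{\rm M}$. Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:two} now give all the claims about $\psi_\nu$.

Conversely, suppose that \eqref{eq:spec} holds, even if only along a subsequence. Take $\nu$ from Theorem~\ref{thm:main}(a). Let $\mathcal I=[-\sqrt s,\sqrt s]$, $p=\int_{\mathcal I}q_\nu$ and $w=\int_{\mathcal I}\phi_s$, so that $w\to1$. Apply the log-sum inequality on $\mathcal I$, and use $q_\nu\le2\phi_s(0)$ outside it. This gives
\[
l_{\rm M}+\delta+o(1)\ge R_\nu(0)\ge w\ln(w/p)-o(1).
\]
Hence $p\ge e^{-l_{\rm M}-\delta}-o(1)$.

By \eqref{eq:E}, the second condition in \eqref{eq:spec} gives $R_U-R_\nu(\Delta)\ge-l_{\rm E}-\delta-o(1)$ for all $\Delta$. Integrate over $\mathbb T$, and apply Jensen's inequality separately on $\mathcal I$ and its complement:
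\[
-l_{\rm E}-\delta-o(1)\le\int_{\mathbb T}\ln q_\nu\le(1-2\sqrt s)\ln(1-p)+o(1).
\]
Hence $1-p\ge e^{-l_{\rm E}-\delta}-o(1)$. Adding the two bounds proves \eqref{eq:trade}.
\end{proof}

Since $\delta>0$, we may take $l_{\rm M}=-\delta/2$ and $l_{\rm E}=-\ln(e^\delta-e^{\delta/2})$. For large $N$, the resulting detector needs strictly less SNR than MNOMP at every frequency. Its required SNR is $\rho_0(1+o(1))$ everywhere, so its gain at $\Delta=1/2$ still tends to $3.92$ dB. The negative-gain region can therefore be removed entirely.

Removing it has a cost. With no on-grid loss, $l_{\rm M}=0$, the smallest worst-case excess over EMNOMP is $l_{\rm E}=-\ln(e^\delta-1)$. For $\alpha<1/2$, Proposition~\ref{prop:delta} shows that this is at least $\ln((1-\alpha)/\alpha)>0$. For such $\alpha$ and large $N$, no detector is as good as both MNOMP and EMNOMP at every offset. The smallest common excess is $l_{\rm M}=l_{\rm E}=\ln2-\delta$. In contrast, the on-grid excess $R_U$ of EMNOMP tends to infinity.

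\subsection{The Cost of a Frequency Tolerance}

MNOMP suits a frequency on the grid, and EMNOMP suits an arbitrary one. Between these cases, the frequency is known to be close to the grid. Let $\mathcal C(\kappa)$ be the capacity, in nats, of the real Gaussian channel with unit noise variance and input in $[-\kappa,\kappa]$.

\begin{proposition}\label{prop:cap}
For fixed $\kappa>0$, as $N\to\infty$ and uniformly in $T$,
\[
\inf_\psi\sup_{|\Delta|\le\kappa s}\theta(\rho_\psi(\Delta)-\rho_0)=\mathcal C(\kappa)-\delta+o(1).
\]
\end{proposition}

\begin{proof}
Let $\nu_*$ be the capacity-achieving input, and let $i(u)$ be the relative entropy of $\mathcal N(u,1)$ with respect to the corresponding output law. By \cite{Smith}, $i\le\mathcal C(\kappa)$ on $[-\kappa,\kappa]$, with equality on the support of $\nu_*$, which is finite.

Let $\nu$ be $\nu_*$ scaled by $s$. Periodization only increases the output density, so $R_\nu(su)\le i(u)$. Theorem~\ref{thm:main}(b) gives the upper bound.

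The difference $i(u)-R_\nu(su)$ is the mean logarithm of the factor by which periodization increases that density at $s(u+\eta)$, with $\eta\sim\mathcal N(0,1)$. This logarithm tends to zero and is at most $\ln2+(|\eta|+2\kappa)^2/2$. By dominated convergence, $\int R_\nu\,d\nu\to\mathcal C(\kappa)$. For any other probability measure $\tilde\nu$,
\[
\sup_{|\Delta|\le\kappa s}R_{\tilde\nu}(\Delta)\ge\int R_{\tilde\nu}\,d\nu
=\int R_\nu\,d\nu+\int_{\mathbb T}q_\nu\ln\frac{q_\nu}{q_{\tilde\nu}}\ge\mathcal C(\kappa)-o(1).
\]
Theorem~\ref{thm:main}(a) gives the lower bound.
\end{proof}

The frequency here ranges over a continuum. Nevertheless, apart from its uniform component of weight $1/L$, the asymptotically optimal detector $\psi_\nu$ uses a fixed finite number of frequencies per bin.

\section{Conclusion}

This paper characterizes the SNR gains over MNOMP that are achievable in detecting one sinusoid in white Gaussian noise of known variance. For fixed error probabilities and any number of snapshots, the best curves of required SNR are scaled Gaussian redundancy functions, up to $o(1/\ln N)$ dB. EMNOMP is $(\delta+o(1))/\theta$ above the minimax SNR. Its negative-gain region can be removed while keeping the $3.92$ dB gain, at the exact cost given by \eqref{eq:trade}. The results are asymptotic in $N$ and do not bound the error terms at a given $N$. They also do not cover the later iterations of the algorithms, in which the residual depends on earlier estimates.

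\begin{thebibliography}{99}
\bibitem{NOMP} B. Mamandipoor, D. Ramasamy, and U. Madhow, ``Newtonized orthogonal matching pursuit: Frequency estimation over the continuum,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{MNOMP} J. Zhu, L. Han, R. S. Blum, and Z. Xu, ``Multi-snapshot Newtonized orthogonal matching pursuit for line spectrum estimation with multiple measurement vectors,'' \emph{Signal Process.}, vol. 165, 2019.
\bibitem{EMNOMP} Y. Jiang, J. Zhu, F. Qu, and Y. C. Eldar, ``An enhanced MNOMP for line spectrum estimation and detection,'' arXiv:2607.17308, 2026.
\bibitem{CEL} T. T. Cai, Y. C. Eldar, and X. Li, ``Global testing against sparse alternatives in time-frequency analysis,'' \emph{Ann. Statist.}, vol. 44, 2016.
\bibitem{APS} B. Allen, M. A. Papa, and B. F. Schutz, ``Optimal strategies for sinusoidal signal detection,'' arXiv:gr-qc/0206032, 2002.
\bibitem{Dobrushin} R. L. Dobrushin, ``A statistical problem arising in the theory of detection of signals in the presence of noise in a multi-channel system and leading to stable distribution laws,'' \emph{Theory Probab. Appl.}, vol. 3, 1958.
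\bibitem{BB} M. V. Burnashev and I. A. Begmatov, ``On a problem of signal detection leading to stable distributions,'' \emph{Theory Probab. Appl.}, vol. 35, 1990.
\bibitem{BG} E. Burnaev and G. Golubev, ``On one problem in multichannel signal detection,'' arXiv:1712.06335, 2017.
\bibitem{Chan} H. P. Chan, ``Detection of spatial clustering with average likelihood ratio test statistics,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{CW} H. P. Chan and G. Walther, ``Detection with the scan and the average likelihood ratio,'' \emph{Statist. Sinica}, vol. 23, 2013.
\bibitem{CB} B. S. Clarke and A. R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{HM} Y.-W. Huang and P. Moulin, ``Strong large deviations for composite hypothesis testing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{Anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, 1955.
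\bibitem{CS} M. Cule and R. Samworth, ``Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density,'' \emph{Electron. J. Statist.}, vol. 4, 2010.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{SY} D. Siegmund and B. Yakir, ``Tail probabilities for the null distribution of scanning statistics,'' \emph{Bernoulli}, vol. 6, 2000.
\bibitem{MRS} A. Mukherjea, M. Rao, and S. Suen, ``A note on moment generating functions,'' \emph{Statist. Probab. Lett.}, vol. 76, 2006.
\bibitem{Davies} R. B. Davies, ``Hypothesis testing when a nuisance parameter is present only under the alternative,'' \emph{Biometrika}, vol. 74, 1987.
\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{MF} N. Merhav and M. Feder, ``A strong version of the redundancy-capacity theorem of universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
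\bibitem{Smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol. 18, 1971.
\end{thebibliography}

\end{document}
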